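# A Sharp Belief-Coverage Threshold for Off-policy Evaluation of History-dependent Policies in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation (OPE) in partially observable Markov decision processes (POMDPs) whose latent state space is large. Zhang & Jiang (2025) showed that maximum likelihood evaluates history-dependent policies under belief coverage and outcome revealing, but their belief-coverage parameter is always at least the number of latent states. For memoryless target policies this dependence is avoidable: given coverage of actions and latent states, it suffices that the *normalized* belief covariance has least eigenvalue $\alpha>0$. We prove that for history-dependent policies the same improvement is possible **if and only if $\alpha>1/4$**. Below $1/4$, every algorithm needs exponentially many trajectories in the horizon, even with two candidate models, two actions and a uniformly random behavior policy. Above $1/4$, maximum likelihood has polynomial sample complexity with no dependence on the number of states or observations. This complexity grows as $(\alpha-1/4)^{-2}$ near the threshold, and the exponent is optimal.

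## 1 Introduction

Off-policy evaluation asks for the return of a target policy $\pi_e$, given trajectories of a behavior policy $\pi_b$. In a Markov decision process with a realizable model class, a bounded state-action density ratio is enough, however many states there are. In a POMDP the learner cannot see the state, so guarantees also require the past and the future of a trajectory to carry information about it. These two requirements are called *belief coverage* and *outcome revealing*.

For memoryless $\pi_e$, Uehara et al. (2023) and Zhang & Jiang (2024) obtained guarantees that need not scale with the number of latent states $S$. Zhang & Jiang (2025) then treated history-dependent $\pi_e$. They showed that model-free algorithms fail, while a model-based algorithm has sample complexity polynomial in a belief-coverage parameter $C_{\mathcal H}$. However, $C_{\mathcal H}\ge S$ in every POMDP, even when the history determines the state. Their analysis also gives a finer coefficient, but it depends on the fitted model, and outside MDPs they bound it only through $C_{\mathcal H}$. This raises the question:

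*How informative must the history be for history-dependent policies to be evaluated at a cost independent of the number of latent states?*

We measure informativeness by the least eigenvalue $\alpha\in(0,1]$ of the belief covariance, normalized by the latent-state distribution. Table 1 gives the answer.

**Table 1.** Whether a sample complexity polynomial in $H$, $1/\epsilon$, $\log|\mathcal M|$ and the constants of Assumptions 1 and 3, and independent of $S$, is achievable. The behavior policy is memoryless. Hardness (✗) applies to all algorithms.

| Normalized belief coverage | Memoryless $\pi_e$ | History-dependent $\pi_e$ |
|---|---|---|
| $\alpha>1/4$ | ✓ (known; Theorem 1) | ✓ (Theorem 4) |
| $\alpha=1/4$ | ✓ | ✗ (Theorem 2b) |
| $0<\alpha<1/4$ | ✓ | ✗, already with two actions (Theorem 2a) |

The results have two consequences.

- **The limit of the model-based guarantee.** Suppose latent states are uniformly distributed under $\pi_b$ and density ratios are bounded. The dependence on $C_{\mathcal H}$ can be removed when $C_{\mathcal H}\le 3.99\,S$ at each step. It cannot be removed when $C_{\mathcal H}\le 4.01\,S$ at each step.
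- **A statistical cost of target memory.** The separation of Zhang & Jiang (2025) between memoryless and history-dependent targets restricts how an algorithm may query $\pi_e$. Ours holds for algorithms that know $\pi_e$ completely.

## 2 Preliminaries

**Notation.** We write $\mathbf e_s$ for a basis vector and $\|M\|_1$ for the $\ell_1\to\ell_1$ norm of a matrix. The letter $c$ denotes a positive absolute constant whose value may change.

**POMDP Setup.** We use the setting of Zhang & Jiang (2025). A POMDP has horizon $H$, finite state spaces $\mathcal S_h$, and finite observation and action spaces. It starts at $s_1\sim d_1$. At step $h$ it emits $o_h\sim\mathbb O_h(\cdot\mid s_h)$, pays a known reward $R(o_h)\in[0,1]$, receives $a_h$, and moves to $s_{h+1}\sim\mathbb T_h(\cdot\mid s_h,a_h)$.

**Histories, Futures and Policies.** The history before step $h$ is $\tau_{h-1}=(o_1,a_1,\dots,o_{h-1},a_{h-1})$, and the future is $f_h=(o_h,a_h,\dots,a_{H-1},o_H)$. The belief $\mathbf b(\tau_{h-1})$ is the law of $s_h$ given $\tau_{h-1}$. A policy chooses $a_h$ from $(\tau_{h-1},o_h)$, and is *memoryless* if it uses only $o_h$. Its expected return is $J(\pi)$ and its law of $s_h$ is $d_h^\pi$. We abbreviate $p_h=d_h^{\pi_b}$.

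**The Outcome Matrix.** Let $U_h(f,s)=\mathbb P^{\pi_b}(f_h=f\mid s_h=s)$. For memoryless $\pi_b$, the law of $f_h$ given $\tau_{h-1}$ is $U_h\mathbf b(\tau_{h-1})$.

**Learning Goal.** The learner knows $\pi_e$, receives $n$ independent trajectories of $\pi_b$ in the true model $M^\star$, and must estimate $J(\pi_e)$ to accuracy $\epsilon$.

**Assumption 1 (Action and Latent-state Coverage).** The policy $\pi_b$ is known and memoryless. Pointwise, $\pi_e(a\mid\tau,o)\le C_\mu\,\pi_b(a\mid o)$ and $d_h^{\pi_e}\le C_{\mathcal S}\,p_h$.

**Assumption 2 (Realizability).** The learner has a finite class $\mathcal M\ni M^\star$ of POMDPs that share their spaces and rewards.

## 3 Information-theoretic Hardness below the Threshold

We first state the two conditions specific to POMDPs and recall what they give for memoryless targets. Section 3.2 shows that this guarantee fails for history-dependent targets when $\alpha\le1/4$.

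### 3.1 Key Assumptions and the Known Guarantee for Memoryless $\pi_e$

**Assumption 3 (Multi-step Outcome Revealing).** Let $Z_h=\mathrm{diag}(U_h\mathbf 1)$ and $\Sigma_{\mathcal F,h}=U_h^\top Z_h^{-1}U_h$, where $Z_h$ is inverted on its support. Then $\|\Sigma_{\mathcal F,h}^{-1}\|_1\le C_{\mathcal F}$ for all $h\le H$.

**Assumption 4 (Normalized Belief Coverage).** Let $\Sigma_{\mathcal H,h}=\mathbb E_{\pi_b}[\mathbf b(\tau_{h-1})\mathbf b(\tau_{h-1})^\top]$. Then $\Sigma_{\mathcal H,h}\succeq\alpha\,\mathrm{diag}(p_h)$ for all $h\le H$.

Assumption 3 is the condition of Zhang & Jiang (2025), imposed also at the last step. Their belief condition is $1/\sigma_{\min}(\Sigma_{\mathcal H,h})\le C_{\mathcal H}$. Jensen's inequality gives $\Sigma_{\mathcal H,h}\preceq\mathrm{diag}(p_h)$, so $C_{\mathcal H}\ge|\mathcal S_h|$. Assumption 4 divides out this size factor. For uniform $p_h$ it says that $1/\sigma_{\min}(\Sigma_{\mathcal H,h})\le|\mathcal S_h|/\alpha$.

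The normalization comes from earlier work: $\alpha^{-1/2}$ bounds the instrumental-variable coefficient of Uehara et al. (2023) uniformly over all functions of the state. Their argument yields the following guarantee, which we reproduce in Appendix A.

**Theorem 1 (after Uehara et al., 2023; Zhang & Jiang, 2024).** *Let Assumptions 1–4 hold with any $\alpha>0$, and let $\pi_e$ be memoryless. With probability at least $1-\delta$, the estimator of Section 4 has error*
$$O\Big(H^2C_{\mathcal F}C_\mu\sqrt{\frac{C_{\mathcal S}\log(|\mathcal M|/\delta)}{\alpha n}}\Big).$$

### 3.2 Lower Bounds for History-dependent $\pi_e$

**Theorem 2 (Hardness for all algorithms).** *Let $0<\epsilon\le1/48$. In each case below there are two POMDPs and a history-dependent $\pi_e$ with the following properties. The policy $\pi_b$ is uniform, every $p_h$ is uniform, and both models satisfy Assumptions 1–4 with $C_\mu=C_{\mathcal S}=C_{\mathcal F}=2$. Any estimator that is $\epsilon$-accurate with probability $2/3$ in both models needs $n$ trajectories, where:*

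*(a) For $\alpha<1/4$ and $H\ge1100(1-4\alpha)^{-2}$, with two actions,*
$$n\ge c\,\epsilon^{-2}\exp\big(c(1-4\alpha)^2H\big).$$

*(b) For $1/4\le\alpha\le1/3$ and $H\ge4$, with a larger action set,*
$$n\ge c\,\epsilon^{-2}\min\{2^H,(4\alpha-1)^{-2}\}.$$

The instances in (a) have at most $2^H$ states per step, so a positive power of $S$ is also necessary. At $\alpha=1/4$, the bound in (b) is $c\,2^H/\epsilon^2$, which importance sampling matches up to a factor $O(H^2)$.

The construction uses a noise that is well conditioned in $\ell_2$ and nearly singular in $\ell_1$. On the group $\{0,1\}^k$, let $W$ be the law of a uniformly random basis vector. For $0<u<1$ put
$$\nu_u=u\,\delta_0+(1-u)\,W*W .$$
This noise keeps a string with probability $u$ and otherwise flips two independently chosen coordinates. Convolution by $\nu_u$ is symmetric, with all eigenvalues at least $u$. Let $\nu_u^{-1}$ be its convolution inverse and $\Lambda_k(u)=\|\nu_u^{-1}\|_1$. The next lemma is a quantitative instance of the Wiener–Pitt phenomenon (Nikolski, 1999).

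**Lemma 3.** *If $u<1/2$, then $\Lambda_k(u)\ge\frac14\exp((1-2u)^2k/64)$. If $u\ge1/2$, then $\limsup_{k\to\infty}1/\Lambda_k(u)\le2u-1$.*

*Proof.* Let $u<1/2$. Put $\lambda=\sqrt{u/(1-u)}$, $\eta=(1-\lambda)/2$, $\rho=1-\eta\ge\frac12$ and $L=\lfloor\eta k/4\rfloor$. Define $g_0=1$, $g_1=\lambda$ and
$$(k-j)g_{j+1}=k\lambda g_j+jg_{j-1}\qquad(1\le j\le L).$$
For $j\le L$ we have $j(1+\rho^2)\le k\rho\eta$, that is, $k\lambda\rho+j\le(k-j)\rho^2$. By induction, $0\le g_j\le\rho^j$ for $j\le L+1$.

Let $f(z)=i^{|z|}g_{|z|}$ when the Hamming weight $|z|$ is at most $L$, and $f(z)=0$ otherwise. By the recursion, $W*f-i\lambda f$ vanishes except at weights $L$ and $L+1$, where its modulus is at most $\rho^L$. Since
$$\nu_u=(1-u)(W+i\lambda\delta_0)*(W-i\lambda\delta_0),$$
we get $1=f(0)\le\Lambda_k(u)\|\nu_u*f\|_\infty\le2\Lambda_k(u)\rho^L$. Now $\rho^{-L}\ge\frac12e^{\eta^2k/4}$ and $\eta\ge(1-2u)/4$, which proves the first claim.

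The quantity $1/\Lambda_k(u)=\min_{\|x\|_1=1}\|\nu_u*x\|_1$ is 2-Lipschitz in $u$. The second claim follows by comparing with $u'<1/2$, letting $k\to\infty$, and then letting $u'\uparrow1/2$. ∎

*Proof of Theorem 2.* Put $u=\max\{\sqrt\alpha,1/4\}$ and $\nu=\nu_u$. Take $m\ge1$, and take $k$ with $\Lambda:=\Lambda_k(u)\ge2$. The vector $x=\nu^{-1}-\delta_0$ has sum zero, $\|x\|_1\ge\Lambda/2$, and $\nu*x=\delta_0-\nu$. With $t=24\epsilon\le\frac12$, define two distributions
$$\mu_\pm=\frac12\delta_0+\frac{|x|\pm tx}{2\|x\|_1}.$$

*The models.* The actions are $\{0,1\}$ and $H=k+m+2$.

1. For $h\le k$, the state is $(a_1,\dots,a_{h-1})$ and is observed.
2. For $k<h\le H-1$, the state is $(j,z)$, with a mode $j\in\{0,1\}$ and a register $z\in\{0,1\}^k$. Step $k+1$ has only mode 0, and $s_{k+1}=(0,a_{1:k})$. Up to step $H-2$, action $a$ moves $(j,z)$ to $(a,z+j\xi)$, with fresh $\xi\sim\nu$.
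3. Mode 1 emits $(1,z)$. Mode 0 emits a blank, except at step $H-1$. There it emits $(0,z)$ with probability $3/4$, and $(\mathrm{test},z+\xi')$ otherwise, where $\xi'\sim\mu_\pm$ in model $M_\pm$.
4. Finally $o_H=s_H=a_{H-1}$, and this bit is the only reward.

Thus action 1 displays the register at the next step, after which the register is perturbed. The two models differ only in the test symbol.

*The target policy.* It plays uniformly for $k$ steps and then plays 0 for $m$ steps, so it knows the register exactly. At step $H-1$ it plays 1 if and only if it sees $(\mathrm{test},y)$ with $x(y+a_{1:k})>0$. The positive part of $x$ has mass $\|x\|_1/2$, so the two returns differ by $t/8=3\epsilon$.

*The assumptions.* Under $\pi_b$, the register is uniform conditionally on the whole sequence of modes. Hence every $p_h$ is uniform, and Assumption 1 holds with $C_\mu=C_{\mathcal S}=2$.

From any state, with probability at least $3/4$ the future is impossible from every other state of that step. Indeed, a register in mode 0 stays unchanged until it is displayed or step $H-1$ is reached. So the column-stochastic matrix $\Sigma_{\mathcal F,h}$ has diagonal at least $3/4$. This gives $\|I-\Sigma_{\mathcal F,h}\|_1\le\frac12$, and we may take $C_{\mathcal F}=2$.

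For $h\le k$ and $h=H$, the history determines the state. At other steps it determines the mode. If no register has been displayed yet, it also determines the register. Otherwise the register's belief is $\nu$ shifted by the last displayed value, which is uniform given the modes. Conditionally on the modes, the second moment of the register's belief is therefore $2^{-k}I$ or $2^{-k}N^2$, where $N\succeq uI$ is the convolution matrix of $\nu$. Assumption 4 follows, since $u^2\ge\alpha$.

*Indistinguishability.* In the chain rule for KL divergence, only the test symbol contributes. If all $m$ mode actions are 0, which has probability $2^{-m}$, its conditional law is a known shift of $\mu_\pm$. Otherwise it is a known shift of $\nu*\mu_\pm$. Using $\mu_-\ge|x|/(4\|x\|_1)$ and $\nu*\mu_-\ge\nu/2$,
$$\chi^2(\mu_+\|\mu_-)\le4t^2,\qquad \chi^2(\nu*\mu_+\|\nu*\mu_-)\le\frac{2t^2}{\|x\|_1^2}\Big(\frac1{\nu(0)}-1\Big)\le\frac{24t^2}{\Lambda^2}.$$
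The KL divergence per trajectory is thus at most $t^2(2^{-m}+6\Lambda^{-2})$. An accurate estimator identifies the model with probability $2/3$, so Pinsker's inequality gives
$$n\ge c\,\epsilon^{-2}\min\{2^m,\Lambda^2\}.\tag{1}$$

*Parameters.* For (a), take $k=\lfloor H/2\rfloor$. Since $1-2u\ge(1-4\alpha)/2$, Lemma 3 gives $\Lambda\ge\frac14e^{(1-4\alpha)^2k/256}\ge2$, and (1) applies.

For (b), use the action set $\{0,1\}^k$. The first action loads the whole register. Afterwards only the first bit of an action matters, and $\pi_e$ draws the other bits uniformly. Everything above still holds, now with $H=m+3$ and $k$ unrestricted. Since $2u-1\le(4\alpha-1)/2$, Lemma 3 provides $k$ with $1/\Lambda\le\max\{4\alpha-1,2^{-H}\}\le\frac13$. Now apply (1). ∎

## 4 Positive Results above the Threshold

In Theorem 2, the value $1/4$ comes from one particular noise. We now show that no POMDP is hard at a larger value. We use the algorithm of Zhang & Jiang (2025) unchanged:

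- **Pre-filtering:** discard the models in $\mathcal M$ that violate Assumption 3.
- **MLE:** let $\widehat M$ maximize the likelihood among the remaining models.
- **Prediction:** output $J_{\widehat M}(\pi_e)$.

### 4.1 A Guarantee Independent of the State Space

**Theorem 4.** *Let Assumptions 1–4 hold with $\alpha>1/4$, and let $\pi_e$ be history-dependent. With probability at least $1-\delta$,*
$$|J(\pi_e)-J_{\widehat M}(\pi_e)|\le\frac{17\,H^2C_{\mathcal F}^2C_\mu C_{\mathcal S}}{2\sqrt\alpha-1}\sqrt{\frac{\log(|\mathcal M|/\delta)}{n}}.$$

The proof is in Appendix A. The algorithm does not need to know $\alpha$. Its sample complexity grows as $(4\alpha-1)^{-2}$. Theorem 2(b), with $H$ of order $\log\frac1{4\alpha-1}$, shows that no bound polynomial in $H$ can have a smaller exponent.

### 4.2 Belief Coverage for $\ell_1$-valued Errors

For a memoryless target, the relevant model error at state $s$ is one number, its Bellman residual. Assumption 4 says exactly that averaging over beliefs cannot hide a scalar function. A history-dependent target may continue differently after each history, so we must control an $\ell_1$ distance between distributions at each state. The following inequality does this.

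**Lemma 5.** *Let $\mathbf b$ be a random probability vector on a finite set, with mean $p$ and $\mathbb E[\mathbf b\mathbf b^\top]\succeq\alpha\,\mathrm{diag}(p)$ for some $\alpha>1/4$. For any real vectors $F(s)$ of any common dimension,*
$$\Big(\sum_sp(s)\|F(s)\|_1^2\Big)^{1/2}\le\frac3{2\sqrt\alpha-1}\Big(\mathbb E\Big\|\sum_s\mathbf b(s)F(s)\Big\|_1^2\Big)^{1/2}.$$

The hypothesis controls Hilbert-valued functions, so we map $\ell_1$ into a Hilbert space while retaining some cancellation. We use the standard level-set map
$$\chi(x)(j,t)=\mathrm{sgn}(x_j)\,\mathbf 1\{t<|x_j|\},\qquad t>0,$$
which satisfies $\|\chi(x)\|^2:=\sum_j\int_0^\infty\chi(x)(j,t)^2\,dt=\|x\|_1$.

**Lemma 6.** *If $q$ is a probability vector, $\|x_i\|_1=1$ for all $i$, and $\sum_iq_ix_i=0$, then*
$$\sum_iq_i^2+\Big\|\sum_iq_i\chi(x_i)\Big\|^2\le\frac12 .$$

The proof is in Appendix B. Either term alone can approach $1/2$, and using only one of them gives Lemma 5 only for $\alpha>1/2$. The threshold $1/4$ requires the bound on their sum.

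*Proof of Lemma 5.* Write $F(s)=\|F(s)\|_1x_s$ with $\|x_s\|_1=1$, and define the unit vectors $\psi_s=2^{-1/2}(\mathbf e_s,\chi(x_s))$. Fix $\mathbf b$, and put $w_s=\mathbf b(s)\|F(s)\|_1$ and $v=\sum_sw_sx_s$.

If $v\neq0$, append a new index with weight $\|v\|_1$ and vector $-v/\|v\|_1$. The enlarged family has weighted sum zero. Lemma 6, after normalizing the weights, and the triangle inequality give
$$\Big\|\sum_sw_s\psi_s\Big\|\le\frac12\Big(\sum_sw_s+\|v\|_1\Big)+\|v\|_1 .$$
Let $Q^2=\sum_sp(s)\|F(s)\|_1^2$. By hypothesis, the left side has second moment at least $\alpha Q^2$. By Jensen's inequality, $\mathbb E(\sum_sw_s)^2\le Q^2$. Minkowski's inequality now gives $\sqrt\alpha\,Q\le\frac12Q+\frac32(\mathbb E\|v\|_1^2)^{1/2}$. ∎

## 5 Related Works

**OPE in POMDPs.** The closest work is Zhang & Jiang (2025), whose setting and algorithm we use. The telescoping step in Appendix A follows them and Liu et al. (2022). Uehara et al. (2023) and Zhang & Jiang (2024) treat targets with no memory or limited memory. Zhu & Lu (2026) use smoothness and coverings of the belief space.

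**Lower Bounds in POMDPs.** Jajoo (2026) and Luo et al. (2026) settled the open case in the table of Zhang & Jiang (2025) by proving exponential hardness for history-dependent *behavior* policies. Their instances, like ours, use a target that preserves hidden information which the behavior policy usually disturbs. Their hardness rests on the behavior policy's memory. Ours holds for uniformly random behavior and disappears for memoryless targets. Chen et al. (2023) give lower bounds for online learning in revealing POMDPs.

**Norm-controlled Inversion.** Consider a measure of norm at most one on an abelian group, whose Fourier transform has modulus at least $\sigma$. Nikolski (1999) showed that the norm of its inverse is controlled when $\sigma>1/\sqrt2$, and is in general uncontrolled when $\sigma\le1/2$. See Ohrysko (2026) for the range between. With $\sigma=\sqrt\alpha$, this is the obstruction behind Lemma 3, and adding a point mass to the square of a symmetric measure is a classical device in that subject. Lemma 5 concerns arbitrary random beliefs, with no group structure and possibly far more histories than states. For equal weights, Lemma 6 follows from the extension of Hlawka's inequality by Adamović (1964).

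## 6 Conclusion

Under bounded density ratios and outcome revealing, history-dependent policies can be evaluated with polynomially many samples, independently of the number of latent states, exactly when normalized belief coverage exceeds $1/4$. We have not optimized the powers of $H$ or of the other coverage constants. Our lower bound at $\alpha=1/4$ uses a large action set, and this single value of $\alpha$ remains open when the number of actions is bounded.

## Appendix A: Proofs of Theorems 1 and 4

Hats denote quantities in $\widehat M$. Let $P$ and $\widehat P$ be the trajectory laws under $\pi_b$, and let $\varepsilon^2=\sum(\sqrt P-\sqrt{\widehat P})^2$. By Markov's inequality, a fixed model $M$ has likelihood at least that of $M^\star$ with probability at most $(\sum\sqrt{PP_M})^n$. A union bound shows that, with probability at least $1-\delta$,
$$\varepsilon^2\le2\log(|\mathcal M|/\delta)/n.\tag{2}$$

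Fix $h$ and write $\tau=\tau_{h-1}$. If $\widehat P(\tau)=0$, choose $\widehat{\mathbf b}(\tau)$ arbitrarily. Let $A_\tau$ be the Hellinger affinity of $U_h\mathbf b(\tau)$ and $\widehat U_h\widehat{\mathbf b}(\tau)$. Their squared $\ell_1$ distance is at most $4(1-A_\tau^2)$. The contribution of $\tau$ to $\varepsilon^2$ is
$$P(\tau)+\widehat P(\tau)-2A_\tau\sqrt{P(\tau)\widehat P(\tau)}\ge P(\tau)(1-A_\tau^2).$$
Hence
$$\mathbb E_{\pi_b}\|U_h\mathbf b(\tau)-\widehat U_h\widehat{\mathbf b}(\tau)\|_1^2\le4\varepsilon^2.\tag{3}$$
By pre-filtering, $L_h=\widehat\Sigma_{\mathcal F,h}^{-1}\widehat U_h^\top\widehat Z_h^{-1}$ satisfies $L_h\widehat U_h=I$ and $\|L_h\|_1\le C_{\mathcal F}$. Note that $C_{\mathcal F},C_\mu,C_{\mathcal S}\ge1$.

### A.1 Proof of Theorem 1

Let $\widehat v_h$ be the latent value function of $\pi_e$ in $\widehat M$. Put $V_h=L_h^\top\widehat v_h$, $V_{H+1}=0$, and
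$$\varrho_h(f_h)=R(o_h)+\frac{\pi_e(a_h\mid o_h)}{\pi_b(a_h\mid o_h)}V_{h+1}(f_{h+1})-V_h(f_h).$$
Then $\|\varrho_h\|_\infty\le3HC_\mu C_{\mathcal F}$, and the Bellman equation gives $\widehat U_h^\top\varrho_h=0$. For $g_h=U_h^\top\varrho_h$, Assumption 4 and (3) imply $\alpha\sum_sp_h(s)g_h(s)^2\le4\varepsilon^2\|\varrho_h\|_\infty^2$. Telescoping gives
$$J(\pi_e)-J_{\widehat M}(\pi_e)=\langle P-\widehat P,V_1\rangle+\sum_h\langle d_h^{\pi_e},g_h\rangle .$$
By Cauchy–Schwarz, the absolute value is at most $2HC_{\mathcal F}\varepsilon+6H^2C_\mu C_{\mathcal F}\sqrt{C_{\mathcal S}/\alpha}\,\varepsilon$. Apply (2). ∎

### A.2 Proof of Theorem 4

*Error at each state.* Put $\Phi_h=L_hU_h$ and $E_h=\widehat U_h\Phi_h-U_h$. The matrix $\widehat U_hL_h-I$ annihilates $\widehat U_h$ and has norm at most $2C_{\mathcal F}$. Therefore
$$E_h\mathbf b(\tau)=(\widehat U_hL_h-I)\big(U_h\mathbf b(\tau)-\widehat U_h\widehat{\mathbf b}(\tau)\big),$$
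and (3) gives $\mathbb E\|E_h\mathbf b(\tau)\|_1^2\le16C_{\mathcal F}^2\varepsilon^2$. Lemma 5 with $F(s)=E_h\mathbf e_s$ yields
$$\sum_sp_h(s)\|E_h\mathbf e_s\|_1\le\xi:=\frac{12\,C_{\mathcal F}\,\varepsilon}{2\sqrt\alpha-1}.\tag{4}$$

*Error in one step.* Let $T_h^{oa}(s',s)=\mathbb T_h(s'\mid s,a)\mathbb O_h(o\mid s)$ and $D_h^{oa}=\widehat T_h^{oa}\Phi_h-\Phi_{h+1}T_h^{oa}$. Write $[\cdot]_{oa}$ for the block of rows whose future begins with $(o,a)$. Since $\pi_b$ is memoryless, $[U_h]_{oa}=\pi_b(a\mid o)U_{h+1}T_h^{oa}$, and likewise in $\widehat M$. Hence
$$\pi_b(a\mid o)\,\widehat U_{h+1}D_h^{oa}=[E_h]_{oa}-\pi_b(a\mid o)E_{h+1}T_h^{oa}.$$
Multiply by $L_{h+1}$. Using (4) and $\sum_{o,a}\pi_b(a\mid o)T_h^{oa}p_h=p_{h+1}$, we obtain
$$\sum_sp_h(s)\sum_{o,a}\pi_b(a\mid o)\|D_h^{oa}\mathbf e_s\|_1\le2C_{\mathcal F}\xi.\tag{5}$$

*Error under $\pi_e$.* Along a fixed history, drop the superscripts and put $x_h=T_{h-1}\cdots T_1d_1$. Then
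$$\widehat U_H\widehat x_H-U_Hx_H=\widehat U_H\widehat T_{H-1}\cdots\widehat T_1(\widehat d_1-\Phi_1d_1)+\sum_{h<H}\widehat U_H\widehat T_{H-1}\cdots\widehat T_{h+1}D_hx_h+E_Hx_H .$$
Let $\pi_e(\tau)$ be the product of the target's action probabilities along $\tau$. Take $\ell_1$ norms, multiply by $\pi_e(\tau_{H-1})$, and sum over histories. The left side becomes the $\ell_1$ distance between the two trajectory laws under $\pi_e$.

For any fixed prefix, the later hatted operators together with $\pi_e$ form a Markov kernel, which does not increase $\ell_1$ norms. The first term thus contributes at most $\|\widehat d_1-\Phi_1d_1\|_1=\|L_1(\widehat P-P)\|_1\le2C_{\mathcal F}\varepsilon\le\xi$.

For the other terms, use $x_h\ge0$ and $\sum_{\tau_{h-1}}\pi_e(\tau_{h-1})x_h=d_h^{\pi_e}\le C_{\mathcal S}p_h$. By (5), each middle term contributes at most $2C_\mu C_{\mathcal S}C_{\mathcal F}\xi$. By (4), the last contributes at most $C_{\mathcal S}\xi$.

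The distance is therefore at most $2HC_\mu C_{\mathcal S}C_{\mathcal F}\xi$. Returns lie in $[0,H]$, so the evaluation error is at most $H^2C_\mu C_{\mathcal S}C_{\mathcal F}\xi$. Apply (2) and $12\sqrt2<17$. ∎

## Appendix B: Proof of Lemma 6

For a nonempty index set $B$ and a vector $g$, write $q(B)=\sum_{i\in B}q_i$ and $\bar g(B)=\sum_{i\in B}q_ig_i/q(B)$. In particular, $\bar q(B)=\sum_{i\in B}q_i^2/q(B)\le q(B)$. We prove Lemma 6 one coordinate at a time, using the following multipliers.

**Lemma 7.** *Let $q$ be a probability vector with $0<q_i<1/2$. There is a real vector $\varphi$ with $\sum_iq_i\varphi_i=\frac12$ such that, for every nonempty $B$ and every $l\notin B$,*
$$q(B)+\bar q(B)+\bar\varphi(B)+\varphi_l\le2.\tag{6}$$

### B.1 From Lemma 7 to Lemma 6

Discard zero weights. The triangle inequality gives $q_i\le\frac12$. We may assume $q_i<\frac12$, by appending two opposite unit vectors of equal small weight, renormalizing, and passing to the limit.

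Put $\omega_i=1-q_i-\varphi_i$ and $\omega(B)=\sum_{i\in B}q_i\omega_i$. Then $\sum_iq_i\omega_i=\frac12-\sum_iq_i^2$. Inequality (6) says $\bar\omega(B)+\omega_l\ge q(B)-q_l$. Averaging over $l\in A$ and using symmetry, for disjoint nonempty $A,B$ we get
$$\bar\omega(A)+\bar\omega(B)\ge|q(B)-q(A)|.\tag{7}$$
If $A_1\ne\emptyset$ and $A_2$ are disjoint and $\Delta=q(A_1)-q(A_2)\ge0$, it follows that
$$\omega(A_1\cup A_2)=\Delta\,\bar\omega(A_1)+q(A_2)\big(\bar\omega(A_1)+\bar\omega(A_2)\big)\ge\Delta\big(\bar\omega(A_1)+q(A_2)\big),\tag{8}$$
where terms multiplied by $q(A_2)$ vanish if $A_2=\emptyset$.

Fix a coordinate, and let $y_i$ be that coordinate of $x_i$. For $t>0$ define
$$f(t)=\sum_iq_i\,\mathrm{sgn}(y_i)\mathbf 1\{|y_i|>t\},\qquad\Omega(t)=\omega(\{i:|y_i|>t\}).$$
Then $\int f=0$. We claim that $\int f^2\le\int\Omega$.

Where $f(t)=0$, (8) gives $\Omega(t)\ge0$. Next take $t<t'$ with $f(t)f(t')<0$. After changing the sign of $y$ if necessary, $f(t)>0$. Let $A=\{i:|y_i|>t'\}$ and $B=\{i:t<|y_i|\le t'\}$, and split them into $A^\pm,B^\pm$ by the sign of $y_i$. Put $\Delta_A=-f(t')$ and $\Delta_B=f(t)+\Delta_A$. By (8) and (7),
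$$\frac{\omega(A)}{\Delta_A}+\frac{\omega(B)}{\Delta_B}\ge\bar\omega(A^-)+q(A^+)+\bar\omega(B^+)\ge q(B^+)-q(A^-)+q(A^+)\ge f(t).$$
Multiplying by $\Delta_B/f(t)$ gives the symmetric inequality
$$\frac{\Omega(t)}{|f(t)|}+\frac{\Omega(t')}{|f(t')|}\ge|f(t)|+|f(t')|.$$
Multiply by $|f(t)f(t')|$ and integrate over $\{f>0\}\times\{f<0\}$. The positive and negative parts of $f$ have equal integrals, so $\int_{f\ne0}\Omega\ge\int f^2$. This proves the claim.

Finally, $\int\Omega=\sum_iq_i\omega_i|y_i|$. Summing over coordinates gives $\|\sum_iq_i\chi(x_i)\|^2\le\sum_iq_i\omega_i=\frac12-\sum_iq_i^2$. ∎

### B.2 Proof of Lemma 7

Order the weights so that $q_1\ge q_2\ge\cdots$. There are at least three. Put
$$r_i=\tfrac12-q_i,\qquad Z=\Big(\sum_iq_i/r_i\Big)^{-1},\qquad\gamma_i=Zq_i/r_i,\qquad\varphi_i^0=\frac Z{2r_i}=Z+\gamma_i .$$
Then $\gamma$ is a probability vector ordered like $q$, and $\sum_iq_i\varphi_i^0=\frac12$. For disjoint nonempty $B_1,B_2$ with union $B_0$, and any $g$, we will use the identity
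$$\big[q(B_0)+\bar g(B_0)\big]-\big[q(B_1)+\bar g(B_1)\big]=q(B_2)\Big(1-\frac{\bar g(B_1)-\bar g(B_2)}{q(B_0)}\Big).\tag{9}$$
Symbols introduced in each case are local to that case.

**Case 1: $\varphi_1^0+\varphi_2^0\le1+2r_1$.** Take $\varphi=\varphi^0$. For a singleton $B$, the left side of (6) is at most $2q_1+1+2r_1=2$.

Suppose (6) fails for some $l$, and let $B$ maximize its left side. Then $|B|\ge2$. Let $k$ be an element of $B$ of least weight, let $C$ be the complement of $B\cup\{l\}$, and let $\rho=q(C)$. We derive incompatible upper and lower bounds on $\gamma_k$.

*Upper bound.* Define $a$ by $q(B)/a=\sum_{i\in B}q_i/r_i$, and put
$$b=r_l,\qquad e=b-a,\qquad d=\rho-e,\qquad x=2a-d.$$
Then $q(B)=\frac12+a-d$ and $1+d>0$. Jensen's inequality gives $\bar q(B)\le\frac12-a$. The largest weight in $B$ is at least $\frac12-a$, so $0<q_k\le x$. Also
$$\frac1Z\ge\frac{q(B)}a+\frac{q_l}b+2\rho=\frac{a+b}{2ab}-\frac da+2\rho.\tag{10}$$
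Failure of (6) implies $Z(a+b)/(2ab)>1+d$. Together with (10), this gives
$$4ab\rho(1+d)<de+2bd^2=d\rho-(1-2b)d^2 .$$
Hence $\rho>0$ and $d>4ab$. Dropping the factor $1+d$ and substituting $\rho=d+e$ gives $2bxd<e(d-4ab)$. So $e>0$ and $2bx/e+4ab/d<1$. Since $x\le2a$ and $1/d+1/e\ge4/\rho$, we get $\rho>8bx$.

Moreover $x<2a(1-2b)<2a(1-2a)\le\frac14$, so $r_k\ge\frac14$. Since $a<b$, (10) gives $Z\le b/(1-\rho)$. Therefore
$$\gamma_k\le\frac{4bx}{1-\rho}<\frac{\rho}{2(1-\rho)}.\tag{11}$$

*Lower bound.* Among nonempty sets avoiding $l$, the set $B$ maximizes $q(B)+\bar g(B)$ for $g=q+\gamma$. Applying (9) to $(B,C)$ gives $\bar g(B)\ge q(B)+\rho$. Applying it to $(B\setminus\{k\},\{k\})$ gives $\bar g(B\setminus\{k\})-g_k\le q(B)$, and hence
$$\bar g(B)\le g_k+q(B)-q_k=\gamma_k+q(B).$$
Thus $\rho\le\gamma_k$. Also $\gamma_k\le\frac12$, because $B$ has another element at least as heavy as $k$. Now (11) gives $\gamma_k<\rho$, a contradiction.

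**Case 2: $\varphi_1^0+\varphi_2^0>1+2r_1$.** Let $T=\{i:i\ge3\}$, and put
$$a=r_1,\quad b=r_2,\quad t=q(T)=a+b,\quad\zeta=\frac{b-a}t,\quad v=\bar q(T),\quad y=\tfrac12-v,\quad w=t+v.$$
Note that $0\le\zeta<1$ and $v\le\min\{t,q_2\}$. Jensen's inequality gives $1/Z\ge t/(2ab)-2+t/y$. The case hypothesis then implies $t/b+(1+2a)(t/y-2)<0$. The left side equals $\frac{2t}{by}[b(a+v)-\zeta q_2y]$, so
$$b(a+v)<\zeta q_2y.\tag{12}$$

Let $\zeta_2=1$, let $\zeta_i=\zeta$ for $i\in T$, and define
$$s=\max\Big\{0,\frac{w-(1+2a)\zeta}{1-\zeta}\Big\},\qquad\varphi_1=1+a-s,\qquad\varphi_i=a+s\zeta_i\quad(i\ge2).$$
Since $q_1-q_2=t\zeta$, we have $\sum_iq_i\varphi_i=\frac12$.

*Three estimates.* We claim that if $s>0$, then
$$w<\tfrac12,\qquad s(1+\zeta)\le\tfrac12,\qquad s(2a+\zeta)\le a(1+2a).\tag{13}$$

For the first, suppose $w\ge\frac12$. Then $a+v=w-b\ge2q_2w$, and $s>0$ gives $w>\zeta$. So (12) yields $y>2b\ge t$, which says $w<\frac12$, a contradiction.

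The second follows from $s(1-\zeta)\le\frac12-\zeta$ and $(1+\zeta)(\frac12-\zeta)\le\frac12(1-\zeta)$.

After multiplication by $1-\zeta$, the third is equivalent to
$$\zeta\big[w-a(1+2a)-(1+2a)\zeta\big]\le2a(y-b).$$
The right side is nonnegative, since $y-b=q_2-v$. The bracket is at most $b+v-(1+2a)\zeta=z-2q_2\zeta$, where $z=2a+v-b\le\min\{3a,a+v\}$. So we may assume $z>2q_2\zeta$. By (12),
$$0<z-2q_2\zeta<z\,\frac{y-2b}y\le3a\,\frac{y-2b}y .$$
Also $(1-2b)\zeta<3a\le3b(1-\zeta)$, which gives $\zeta<3b$. It remains to check $9b(y-2b)\le2y(y-b)$. This is $2y^2-11by+18b^2\ge0$, which holds because the discriminant is negative. So (13) is proved.

*Sets not containing 1.* For nonempty $B\not\ni1$, let $G(B)=q(B)+\bar q(B)+s\bar\zeta(B)$. We show
$$G(B)\le2q_1+s.\tag{14}$$
By (9) with $g=q$, every nonempty $B'\subseteq T$ has $q(B')+\bar q(B')\le w$. Hence
$$G(B')\le w+s\zeta\le s+(1+2a)\zeta\le s+2q_1,$$
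where the last step is equivalent to $b\le\frac12$. For $B=\{2\}\cup B'$ with $B'\subseteq T$ and $x=q(B')\in[0,t]$, expanding $G(B)$ and using the same bound gives
$$G(B)\le2q_2+s+\frac x{q_2+x}(1+2a)\zeta\le2q_2+s+2t\zeta=2q_1+s.$$
This proves (14), which is (6) for $l=1$. Since $s\le\frac12$, we have $\varphi_l\le\varphi_1$, so (6) follows for every $l\notin B$.

*Sets containing 1.* For $B=\{1\}$, (6) says $s\zeta_l\le s$. For $B=\{1\}\cup B'$ with $1\notin B'\ne\emptyset$, multiplying (6) by $q(B)$ turns it into
$$q(B')\big[G(B')+s\zeta_l-1\big]\le q_1s(1-\zeta_l).\tag{15}$$
If $s=0$, this follows from (14). Suppose $s>0$.

- If $B'\subseteq T$, the bracket is at most $w+s(1+\zeta)-1$, which is negative by (13).
- If $2\in B'$, then $\zeta_l=\zeta$ and $q(B')\le\frac12+a$. By (14), it suffices to have $(\frac12+a)(s(1+\zeta)-2a)\le(\frac12-a)s(1-\zeta)$. This is the third estimate in (13).

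Thus (15) holds in all cases. ∎
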